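\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\def\1{\mathbf{1}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\rmd{\mathrm{d}}
\def\rmi{\mathrm{i}}
\def\F{\mathcal{F}}
\def\Id{\operatorname{Id}_K}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Second-order accurate $p$-values for change-point detection\\ with multivariate rank statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate rank test for a change-point of Lung-Yut-Fong, L\'evy-Leduc and Capp\'e is calibrated by a limit theorem: for $n$ observations in dimension $K$, the test statistic converges to the supremum of a squared Bessel bridge. We first determine the leading error of this approximation. It is exactly of order $n^{-1/2}$, and it amounts to a shift of the square root of the statistic by $\rho/\sqrt n$, where $\rho$ is an explicit functional of the copula. After the shift, the error is $O(n^{-1+\epsilon})$ under a Cram\'er-type condition. For $K\ge2$ it is $O(n^{-K/(K+1)+\epsilon})$ with no smoothness condition at all, so that singular copulas and discrete data are covered. We then show that $\rho$ can be estimated from the ranks without loss of accuracy. This gives corrected $p$-values that require no resampling and no assumption beyond those of the original theorem.
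\end{abstract}

\section{Introduction}

Deciding whether the distribution of a multivariate series has changed at an unknown time is a common task in genomics, network monitoring and the environmental sciences. Rank statistics are attractive for this purpose because they need no model for the marginal distributions. For scalar data, the standard procedure is that of Pettitt (1979). Building on Wei and Lachin (1984), Lung-Yut-Fong, L\'evy-Leduc and Capp\'e (2011) extended it to $K$-dimensional data by combining the marginal Wilcoxon statistics through their estimated covariance matrix. Their main result on change-points (Theorem~4 of their paper) identifies the null limit of the resulting statistic $W_n$ as a distribution computed by Kiefer (1959).

The limit is free of nuisance parameters, but for $K\ge2$ the exact law of $W_n$ depends on the unknown copula and cannot be tabulated. The accuracy of the limit therefore matters. Strong approximation (Einmahl, 1989; Zaitsev, 1998) leads to an error bound of order $n^{-1/2}$ up to logarithmic factors, but does not say how to reduce the error. Recent work on rank-based change-point tests, such as that of Zhao and Feng (2026) in high dimension, likewise establishes first-order limits and turns to permutations for calibration at moderate sample sizes.

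For random walks with independent steps, a remedy is known. Chernoff (1965) for Gaussian steps, and Siegmund (1979) and Siegmund and Yuh (1982) for more general scalar steps, showed that Brownian approximations improve when the boundary is moved by the mean overshoot; see Siegmund (1985, Chapter~X). In several dimensions, the corrections that we know of concern Gaussian or rotation invariant steps. James, James and Siegmund (1992) approximate the tail of the Gaussian likelihood ratio change-point statistic. Gobet and Menozzi (2010) justify the boundary shift for Euler schemes in smooth domains, with remainder $o(n^{-1/2})$. Jiang and Kennedy (2017) find the first correction to harmonic measure for planar steps that are uniform in a disc. Rank scores fall outside these results. They are dependent, they are standardised by a random matrix, their law varies with the direction, and they may be lattice in some directions even when the marginals are continuous.

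Our first contribution is to prove the boundary correction for $W_n$ under the assumptions of Lung-Yut-Fong et al.\ (2011), with a remainder smaller than $n^{-1/2}$ by a power of $n$. Under a Cram\'er-type condition the remainder is $O(n^{-1+\epsilon})$. Without one, it is $O(n^{-K/(K+1)+\epsilon})$ for $K\ge2$. The latter exponent is the one obtained by Esseen (1945) for the norm of a single sum of independent vectors; here it is reached for the maximum over all partial sums. Our second contribution is a data-driven version of the correction with the same accuracy.

The reduction of the error to a mean overshoot follows the idea of Siegmund (1979) and Gobet and Menozzi (2010), and the scalar overshoot formula is Siegmund's. The control of the set where a characteristic function is close to one goes back to Esseen (1945). The main new step is a comparison, based only on monotonicity, between the rank process near the sphere and scalar walks in half-spaces. We combine it with a renewal estimate whose error is averaged over directions.

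Section~\ref{sec:main} recalls the test and states the expansion. Section~\ref{sec:pval} deals with the corrected $p$-values. All proofs are in the appendices.

\section{Significance of the single change-point test}
\label{sec:main}

\subsection{The test statistic and its limit}

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d.\ vectors in $\R^K$. The dimension and the common law are fixed, and $F_k$ is the c.d.f.\ of the coordinate $X_{1,k}$. With $h(x,y)=\1(x\le y)-\1(y\le x)$, define the score vectors $\mathbf Z_i$ by
\begin{equation}\label{eq:Z}
Z_{i,k}=\frac1n\sum_{j=1}^n h(X_{i,k},X_{j,k}),\qquad 1\le k\le K .
\end{equation}
They sum to zero. Without ties, $Z_{i,k}=(n+1-2R_i^{(k)})/n$, where $R_i^{(k)}$ is the rank of $X_{i,k}$ in the $k$th coordinate. Writing a prime for transposition, put
\begin{equation}\label{eq:W}
\hat\Sigma_n=\frac1n\sum_{i=1}^n\mathbf Z_i\mathbf Z_i',\qquad
\mathbf V_n(m)=\frac1{\sqrt n}\sum_{i=1}^m\mathbf Z_i,\qquad
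W_n=\max_{1\le m<n}\mathbf V_n(m)'\hat\Sigma_n^{-1}\mathbf V_n(m).
\end{equation}
Lung-Yut-Fong et al.\ (2011) centre the ranks at $n/2$ when estimating the covariance, which adds $n^{-2}$ to each entry of $\hat\Sigma_n$. For continuous marginals, our results hold for both versions of $W_n$.

Let $\mathbf Z_i^\circ$ be the centred vector with coordinates $1-F_k(X_{i,k}^-)-F_k(X_{i,k})$, and let $\Sigma$ be its covariance matrix. We assume that $\Sigma$ is invertible. Then $\hat\Sigma_n$ is singular only with exponentially small probability, and all statistics may be defined arbitrarily on that event. Set
\[
\mathbf Y_i=\Sigma^{-1/2}\mathbf Z_i^\circ,\qquad \varphi(\xi)=\E\, e^{\rmi\langle\xi,\mathbf Y_1\rangle}.
\]

Let $\mathbf B$ be a vector of $K$ independent Brownian bridges and $Q_K(x)=\P(\sup_t\|\mathbf B(t)\|>x)$. Theorem~4 of Lung-Yut-Fong et al.\ (2011) states that $\P(\sqrt{W_n}>x)\to Q_K(x)$ when the $F_k$ are continuous and $\Sigma$ is invertible. By Kiefer (1959), for $x>0$,
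\begin{equation}\label{eq:Kiefer}
Q_K(x)=1-\frac{4}{\Gamma(K/2)2^{K/2}x^K}\sum_{m\ge1}\frac{j_m^{K-2}\exp\{-j_m^2/(2x^2)\}}{J_{K/2}(j_m)^2},
\end{equation}
where the $j_m$ are the positive zeros of the Bessel function $J_{(K-2)/2}$. The series shows that the density $p_K=-\rmd Q_K/\rmd x$ is continuous and tends to zero at the origin. Since $1-Q_K$ is log-concave (Borell, 1974), $p_K$ is also bounded, and positive on $(0,\infty)$.

\subsection{Second-order approximation}

Let $\rmd\theta$ denote the uniform probability measure on the unit sphere of $\R^K$, which is $\{-1,1\}$ if $K=1$. Define
\begin{equation}\label{eq:rho}
\rho=-\frac1\pi\int\!\!\int_0^\infty\log\left(\frac{2|1-\varphi(s\theta)|}{s^2}\right)\frac{\rmd s}{s^2}\,\rmd\theta .
\end{equation}
We shall refer to the following weak form of Cram\'er's condition:
\begin{equation}\tag{C}
\liminf_{\|\xi\|\to\infty}|1-\varphi(\xi)|>0 .
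\end{equation}
It holds if the marginals are continuous and the copula has a non-zero absolutely continuous part. In particular, it always holds for continuous scalar data. The next theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Assume that the $\mathbf X_i$ are i.i.d., that $\Sigma$ is invertible, and that either $K\ge2$ or \textup{(C)} holds. Let $\kappa=1$ if \textup{(C)} holds and $\kappa=K/(K+1)$ otherwise. Then $2^{-3/2}\le\rho<\infty$ and, for every $\epsilon>0$,
\begin{equation}\label{eq:main}
\sup_{x\in\R}\left|\P\big(\sqrt{W_n}>x\big)-Q_K\Big(x+\frac{\rho}{\sqrt n}\Big)\right|=O\big(n^{-\kappa+\epsilon}\big),\qquad\text{as }n\to\infty .
\end{equation}
\end{theorem}

Theorem~\ref{th:main} covers every distribution allowed by the original limit theorem, and $\kappa\ge2/3$ in all cases. Three effects could contribute at order $n^{-1/2}$: the skewness of the scores, the fluctuations of their conditional covariance, and the overshoot of the partial sums over the sphere. The first two vanish by symmetry. The third gives $\rho$, which is the limiting mean overshoot of a scalar walk with steps $\langle\theta,\mathbf Y_i\rangle$, averaged over $\theta$. Condition (C) can be dropped for $K\ge2$ because this walk is nearly lattice only for a small set of directions.

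The exact rate in the original theorem follows (see Appendix~\ref{app:coro}).

\begin{coro}\label{coro}
Under the assumptions of Theorem~\ref{th:main},
\[
\sqrt n\,\sup_x\big|\P(\sqrt{W_n}>x)-Q_K(x)\big|\longrightarrow\rho\,\sup_xp_K(x)>0 .
\]
Moreover, if $Q_K(x_\alpha)=\alpha\in(0,1)$, the test that rejects when $\sqrt{W_n}>x_\alpha$ has false alarm rate $\alpha-\rho\,p_K(x_\alpha)n^{-1/2}+o(n^{-1/2})$.
\end{coro}

Thus, at any fixed level and for any copula, the uncorrected test is conservative for large $n$. For continuous scalar data, $\mathbf Y_1$ is uniform on $[-\sqrt3,\sqrt3]$ and $\rho\approx0.516$. This is $\sqrt3$ times the constant $0.29795\ldots$ found by Coffman et al.\ (1998) for uniform random walks. With $n=100$ and a nominal level of $5\%$, the approximation in \eqref{eq:main} gives a false alarm rate of $3.8\%$.

\section{Corrected $p$-values}
\label{sec:pval}

In general $\rho$ is unknown. Let $\mathbf y_i=\hat\Sigma_n^{-1/2}\mathbf Z_i$, and let $\hat\rho_n$ be given by \eqref{eq:rho} with $\varphi$ replaced by $\hat\varphi_n(\xi)=n^{-1}\sum_je^{\rmi\langle\xi,\mathbf y_j\rangle}$. We propose the $p$-value
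\[
\hat P_n=Q_K\big(\sqrt{W_n}+\hat\rho_n/\sqrt n\big).
\]
The following theorem, proved in Appendix~\ref{app:plug}, shows that estimating $\rho$ does not affect the rate.

\begin{theorem}\label{th:plug}
Under the assumptions of Theorem~\ref{th:main}, for every $\epsilon>0$,
\[
\sup_{0<\alpha<1}\big|\P(\hat P_n\le\alpha)-\alpha\big|=O\big(n^{-\kappa+\epsilon}\big).
\]
\end{theorem}

\subsection{Implementation}

The quantity $\hat P_n$ depends only on the marginal ranks, and is computed from the same series \eqref{eq:Kiefer} as the uncorrected $p$-value. The integrand defining $\hat\rho_n$ has constant sign, since $|1-\hat\varphi_n(\xi)|\le\|\xi\|^2/2$. It is bounded near $s=0$ because the empirical mean and covariance of the $\mathbf y_i$ are exactly $0$ and $\Id$. For this reason $\hat\rho_n$ must be computed with the matrix $\hat\Sigma_n$ of \eqref{eq:W}, whichever version of $W_n$ is used.

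\subsection{Tied, censored or missing observations}

Ties are already allowed in Theorems~\ref{th:main} and~\ref{th:plug}. Beyond this, the proofs use only that the kernel $h$ in \eqref{eq:Z} is antisymmetric and bounded by one, with $Z^\circ_{1,k}=\E[h(X_{1,k},X_{2,k})\mid\mathbf X_1]$. They therefore apply unchanged to the kernel $\1(\overline x\le\underline y)-\1(\overline y\le\underline x)$, which Lung-Yut-Fong et al.\ (2011) use when a value is only known to lie in an interval $[\underline x,\overline x]$, provided that the vectors of intervals are i.i.d.

\section{Conclusion}

The error in the asymptotic $p$-values of the multivariate rank change-point test is exactly of order $n^{-1/2}$, and a single shift, computable from the ranks, removes its leading term. The bounds concern absolute errors in fixed dimension, and we do not claim that the exponents of the remainder are optimal. It would be useful to obtain a similar correction for statistics maximised over several change-points. This needs a different argument, because their rejection regions are not described by the exit of the partial sums from a fixed domain.

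\appendix

\section{Appendix: Characteristic functions and overshoots}
\label{app:lemmas}

In this appendix, a law is called \emph{standard} if it has mean zero and identity covariance and is supported in the ball of radius $M\ge1$. We write $\varphi$ for its characteristic function and $q=|1-\varphi|^{1/2}$. Constants depend only on $M$ and the dimension, unless a subscript indicates otherwise.

\begin{lemma}\label{lem:q}
For a standard law on $\R^K$ the following hold.

\textup{(a)} The function $q$ is $1$-Lipschitz, and $q(\xi)\ge\|\xi\|/2$ for $\|\xi\|\le1/M$.

\textup{(b)} In any ball of radius one, $\{q\le v\}$ has volume at most $Cv^K$, and the integral of $|\log q|$ is at most $C$.

\textup{(c)} If $K=1$ and $0<s\le1/M$, then $s^{-2}\log(2q(s)^2/s^2)$ is bounded by $C$ in absolute value. It is a $C$-Lipschitz function of the standard law for the Wasserstein distance of order one.
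\end{lemma}

\begin{proof}
Let $\mathbf Y$ have the given law. We have
\[
1-\varphi(\xi_1+\xi_2)=\{1-\varphi(\xi_1)\}+\{1-\varphi(\xi_2)\}-\E(1-e^{\rmi\langle\xi_1,\mathbf Y\rangle})(1-e^{\rmi\langle\xi_2,\mathbf Y\rangle})
\]
and $\E|1-e^{\rmi\langle\xi,\mathbf Y\rangle}|^2\le2q(\xi)^2$. By the Cauchy--Schwarz inequality, $q$ is subadditive. It is even and $q(\xi)\le\|\xi\|/\sqrt2$, so it is $1$-Lipschitz. The lower bound follows from $1-\cos u\ge u^2/4$ for $|u|\le1$.

Two points of $\{q\le v\}$ at distance at most $1/M$ satisfy $\|\xi_1-\xi_2\|/2\le q(\xi_1-\xi_2)\le2v$. Covering a unit ball by $C$ balls of diameter $1/M$ gives the volume bound. As $q\le\sqrt2$, the integral bound follows.

For (c), write $2\{1-\varphi(s)\}/s^2=1+s^2a+\rmi sb$, where
\[
a=2s^{-4}\,\E(1-\cos sY-s^2Y^2/2),\qquad b=2s^{-3}\,\E(sY-\sin sY).
\]
Both are expectations of functions that are bounded and Lipschitz on $[-M,M]$, uniformly in $s$. It remains to note that $(2q^2/s^2)^2=1+s^2(2a+s^2a^2+b^2)$ lies in $[1/4,1]$.
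\end{proof}

Now consider a scalar random walk whose step $\zeta$ has a standard law. Let $H_+\in(0,M]$ be its first strict ascending ladder height, and $-H_-\in[-M,0]$ its first weak descending ladder height. Put
\[
\mu_\pm=\E H_\pm,\qquad\rho_\pm=\frac{\E H_\pm^2}{2\mu_\pm},\qquad f_\pm(z)=\frac{1-\E e^{\rmi zH_\pm}}{-\rmi z\mu_\pm}.
\]
Then $f_\pm$ is the characteristic function of the density $\P(H_\pm>\cdot)/\mu_\pm$ on $[0,M]$, whose mean is $\rho_\pm$. The Wiener--Hopf factorisation (Feller, 1971, Section XVIII.3) reads
\begin{equation}\label{eq:WH}
1-\varphi(z)=(1-\E e^{\rmi zH_+})(1-\E e^{-\rmi zH_-})=\mu_+\mu_-z^2f_+(z)f_-(-z).
\end{equation}
All these functions are entire, so \eqref{eq:WH} holds for complex $z$. Expanding at zero gives $\mu_+\mu_-=1/2$ and $\rho_+-\rho_-=\E\zeta^3/3$.

The next formula is due to Siegmund (1979; 1985, Chapter~X). We include a proof because we need it without any smoothness assumption.

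\begin{lemma}\label{lem:formula}
For every standard law on $\R$,
\begin{equation}\label{eq:rhoplus}
\rho_+-\frac{\E\zeta^3}{6}=\frac{\rho_++\rho_-}{2}=-\frac1\pi\int_0^\infty\log\Big(\frac{2q(s)^2}{s^2}\Big)\frac{\rmd s}{s^2}\in[2^{-3/2},M/2].
\end{equation}
\end{lemma}

\begin{proof}
In the upper half-plane, $f_\pm$ is a ratio of two functions with positive real part. Hence $\log f_\pm$ is analytic with bounded imaginary part. Transferred to the disc, it belongs to the Hardy space $H^2$, and so it is the Poisson integral of its boundary values:
\[
\frac{\log f_\pm(\rmi y)}{y}=\frac1\pi\int_\R\frac{\log|f_\pm(s)|}{s^2+y^2}\,\rmd s,\qquad y>0 .
\]
As $y\downarrow0$, the left side tends to $-\rho_\pm$. Monotone convergence applies on the right, since $|f_\pm|\le1$. Adding the two limits and using \eqref{eq:WH} gives the identity. The bounds follow from $\mu_\pm/2\le\rho_\pm\le M/2$ and $\mu_+\mu_-=1/2$.
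\end{proof}

For $d\ge0$, let $v(d)$ be the expected position of the walk when it first exceeds $d$. Put $v(d)=0$ for $d<0$. By Wald's identity, $v$ is $\mu_+$ times the renewal function of $H_+$. It is non-decreasing, and $d_+\le v(d)\le d_++M$. Conditioning the mean overshoot $v(d)-d$ on the first step gives
\begin{equation}\label{eq:harm}
\E\, v(d-\zeta)=v(d)\quad(d\ge0),\qquad\E\, v(d-\zeta)\ge v(d)\quad(d\in\R).
\end{equation}
Under (C), $v(d)-d$ tends to $\rho_+$ exponentially fast (Stone, 1965). We need a version that uses only frequencies up to some level $T$. Its proof is a Tauberian smoothing argument of the classical kind.

\begin{lemma}\label{lem:renewal}
Let $0<\delta\le1/M\le T$, and assume that $q\ge\delta$ on $[1/M,T]$. For every integer $p\ge1$, all $A\ge1$ and all $d\ge2A/T$,
\[
|v(d)-d-\rho_+|\le2A/T+C_p\big\{A^{-p}+T\delta^{-2}(\delta d)^{-p}\big\}.
\]
\end{lemma}

\begin{proof}
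Let $w(d)=v(d)-(d+\rho_+)\1(d\ge0)$, so that $|w|\le M$. For $\operatorname{Im}z>0$,
\[
\hat w(z)=\int_0^\infty e^{\rmi zy}w(y)\,\rmd y=-z^{-2}\big\{1/f_+(z)-1+\rmi\rho_+z\big\}.
\]
We claim that $\hat w$ continues analytically, with $|\hat w|\le C\delta^{-2}$, to all points within distance $c\delta$ of $[-T,T]$.

On the disc $|z|\le3/(2M)$ we have $\operatorname{Re}f_+\ge e^{-3/2}\cos(3/2)>0$. The singularity of $\hat w$ at zero is removable, so $|\hat w|\le C$ on this disc by the maximum principle. Next let $s$ be real with $1/M\le|s|\le T$. The derivative of $\varphi$ at $s$ has modulus $|\E\zeta(e^{\rmi s\zeta}-1)|\le\sqrt2q(s)$. For $|z-s|\le c\delta$ with $c$ small, it follows that
\[
|\varphi(z)-\varphi(s)|\le\sqrt2q(s)|z-s|+C|z-s|^2\le q(s)^2/2 .
\]
Thus $|1-\varphi(z)|\ge\delta^2/2$, and \eqref{eq:WH} gives $|1-\E e^{\rmi zH_+}|\ge\delta^2/8$. This proves the claim. By Cauchy's estimates, the $j$th derivative of $\hat w$ is at most $C_j\delta^{-2-j}$ in modulus on $[-T,T]$.

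Fix an even probability density $k$ whose Fourier transform $\hat k$ is smooth and supported in $[-1,1]$, and let $k_T(y)=Tk(Ty)$. Applying Fourier inversion to $(e^{-a\,\cdot}w)*k_T$ and letting $a\downarrow0$ gives
\[
w*k_T(d)=\frac1{2\pi}\int e^{-\rmi sd}\hat w(s)\hat k(s/T)\,\rmd s .
\]
After $p$ integrations by parts, $|w*k_T(d)|\le C_pT\delta^{-2}(\delta d)^{-p}$ for $d>0$. Finally, $w(y)+y$ is non-decreasing on $[0,\infty)$, and $k_T$ has mass at most $C_pA^{-p}$ outside $[-A/T,A/T]$. Hence
\[
w*k_T(d-A/T)-2A/T-C_pA^{-p}\le w(d)\le w*k_T(d+A/T)+2A/T+C_pA^{-p}.
\]
Since $d-A/T\ge d/2$, the lemma follows.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{th:main}}
\label{app:main}

Let $M=2\{K/\lambda_{\min}(\Sigma)\}^{1/2}$. Then $\mathbf Y_1$ and its projections $\langle\theta,\mathbf Y_1\rangle$ have standard laws. Write $v_\theta$ and $\rho_+(\theta)$ for the objects of Appendix~\ref{app:lemmas} attached to the projection. The third moment is odd in $\theta$, so Lemma~\ref{lem:formula} gives
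\begin{equation}\label{eq:avg}
\rho=\int\rho_+(\theta)\,\rmd\theta\in[2^{-3/2},M/2].
\end{equation}

Fix a small $\epsilon>0$, take $n$ large, and put $\Lambda=n^\epsilon$. We write $a=O^*(b)$ if $|a|\le C\Lambda^cb$, where $c$ is a numerical constant independent of $\epsilon$, and $C$ may depend on $\epsilon$ and on the law of $\mathbf X_1$. A quantity is \emph{negligible} if it is $O(n^{-p})$ for all $p$. All estimates are uniform in $x$. Set
\[
\delta=\begin{cases}1/\Lambda&\text{under (C)},\\ n^{-1/(2K+2)}&\text{otherwise},\end{cases}
\qquad r_n=\delta^{-2}n^{-1/2}.
\]
As $K\ge2$ in the second case, every $O^*(r_n)$ term below tends to zero if $\epsilon$ is small enough. Since $\epsilon$ is arbitrary, it suffices to bound the left side of \eqref{eq:main} by $O^*(r_nn^{-1/2})$.

The usual small ball and tail bounds for a Brownian bridge show that $1-Q_K(2/\log n)$ and $Q_K(\log n)$ are negligible. By monotonicity, we may therefore assume that $1/\log n\le x\le\log n$. Put
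\[
R=x\sqrt n,\qquad\Delta=\Lambda/\sqrt n,\qquad m_*=\lfloor n(1-1/\Lambda)\rfloor,\qquad t_*=m_*/n .
\]

\subsection{An exceptional event}

Let $\F_m$ be generated by the unordered sample and by $\mathbf X_1,\dots,\mathbf X_m$. On the $\F_0$-measurable event $\Omega_0$ that $\hat\Sigma_n-\Sigma/4$ is positive semidefinite, we have $\|\mathbf y_i\|\le M$. Off $\Omega_0$, redefine $\mathbf y_i=0$. Given $\F_m$, the law of $\mathbf y_{m+1}$ is the empirical law of $\mathbf y_{m+1},\dots,\mathbf y_n$. Let
\[
\mathbf S_m=\sum_{i\le m}\mathbf y_i,\qquad G_m=n^{-1/2}\sum_{i\le m}(\mathbf y_i\mathbf y_i'-\Id).
\]
On $\Omega_0$ we have $W_n=\max_m\|\mathbf S_m\|^2/n$, and
\begin{equation}\label{eq:mom}
\E[\mathbf y_{m+1}\mid\F_m]=-\frac{\mathbf S_m}{n-m},\qquad
\E[\mathbf y_{m+1}\mathbf y_{m+1}'\mid\F_m]=\Id-\frac{\sqrt n\,G_m}{n-m}.
\end{equation}

\begin{lemma}\label{lem:good}
On an extension of the probability space, there are a centred Gaussian process $(\mathbf B(t),G(t))$, where $\mathbf B$ is a standard Brownian bridge in $\R^K$, and an event $\mathcal E\supset\Omega_0^c$ of negligible probability, outside which the following hold.

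\textup{(i)} For all $m\le m_*$, all unit vectors $\theta$ and all $s\in\R$,
\[
\P(\langle\theta,\mathbf Y_1\rangle\le s-\Delta)-\Delta\le\P(\langle\theta,\mathbf y_{m+1}\rangle\le s\mid\F_m)\le\P(\langle\theta,\mathbf Y_1\rangle\le s+\Delta)+\Delta .
\]

\textup{(ii)} $\|\mathbf S_{m+j}-\mathbf S_m\|^2\le\Lambda j$ for all $m,j$, and $\|\mathbf S_m\|\le R/2$ for $m\ge m_*$.

\textup{(iii)} For all $t$, $\|n^{-1/2}\mathbf S_{\lfloor nt\rfloor}-\mathbf B(t)\|+\|G_{\lfloor nt\rfloor}-G(t)\|\le\Delta$ and $\|G(t)\|\le\Lambda$. Also $\|\mathbf B(t)\|\le x/2$ for $t\ge t_*$.
\end{lemma}

\begin{proof}
Each assertion below holds outside an event of negligible probability. Hoeffding's (1963) inequality, applied conditionally on each $\mathbf X_i$, gives $\max_i\|\mathbf Z_i-\mathbf Z_i^\circ\|\le Cn^{-1/2}\log n$. Applied to the $\mathbf Z_i^\circ(\mathbf Z_i^{\circ})'$, it then gives the same bound for $\|\hat\Sigma_n-\Sigma\|$. Hence $\Omega_0$ holds and
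\begin{equation}\label{eq:close}
\max_i\|\mathbf y_i-\mathbf Y_i\|\le Cn^{-1/2}\log n .
\end{equation}
For $m\le m_*$, the inequality of Vapnik and Chervonenkis (1971) shows that the empirical law of $\mathbf Y_{m+1},\dots,\mathbf Y_n$ differs from the true law by more than $\Delta$ on some half-space with probability at most $n^Ce^{-c(n-m)\Delta^2}\le n^Ce^{-c\Lambda}$. Together with \eqref{eq:close}, this proves (i). Part (ii) follows from Hoeffding's inequality for sampling without replacement, given $\F_0$, and from $\mathbf S_n=0$.

The same inequality and \eqref{eq:close} show that the partial sums of $\mathbf y_i-\mathbf Y_i$ and of $\mathbf y_i\mathbf y_i'-\mathbf Y_i\mathbf Y_i'$, each centred at its sample mean, are at most $C\log^2n$. Thus $(\mathbf S_m,\sqrt nG_m)$ is within $C\log^2n$ of $\mathbf U_m-(m/n)\mathbf U_n$, where $\mathbf U_m=\sum_{i\le m}(\mathbf Y_i,\mathbf Y_i\mathbf Y_i'-\Id)$.

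For partial sums $\mathbf U_m$ of bounded centred i.i.d.\ vectors, the theorem of Zaitsev (1998) provides a Brownian motion $\mathbb W$ with the same covariance such that
\[
\P\Big(\max_{m\le n}\|\mathbf U_m-\mathbb W(m)\|>C\log n+y\Big)\le Ce^{-cy},\qquad y\ge0 .
\]
Take $(\mathbf B(t),G(t))=n^{-1/2}\{\mathbb W(nt)-t\mathbb W(n)\}$. Gaussian tail bounds complete the proof of (iii).
\end{proof}

Integrating (i) over $s\in[-M,M]$ shows that the two laws in it are at Wasserstein distance $O(\Delta)$. By polarisation, the conditional moments of $\mathbf y_{m+1}$ of order at most three are then within $O(\Delta)$ of those of $\mathbf Y_1$.

\subsection{Time and place of exit}

Define
\[
\nu=\min\{m:\|\mathbf S_m\|>R\}\wedge m_*,\qquad
\tau_r=\inf\{t:\|\mathbf B(t)\|\ge r\}\wedge t_*,\qquad\tau^\pm=\tau_{x\pm2\Delta},
\]
and $\theta_m=\mathbf S_m/\|\mathbf S_m\|$. Outside $\mathcal E$, we have $\tau^-\le\nu/n\le\tau^+$, and the events $\{\sqrt{W_n}>x\}$ and $\{\nu<m_*\}$ coincide. Let
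\[
\omega=\tau^+-\tau^-+\sup_{\tau^-\le s,t\le\tau^+}\|\mathbf B(t)-\mathbf B(s)\|.
\]
We claim that
\begin{equation}\label{eq:omega}
\E\omega+\P(\tau^-<t_*=\tau^+)=O^*(n^{-1/2}).
\end{equation}
In its own filtration, $\mathbf B$ is a Brownian motion with drift $-\mathbf B(t)/(1-t)$, and this drift has norm at most $\Lambda^2$ before $\tau^+$. Project on the direction of $\mathbf B(\tau^-)$. With $\beta$ a scalar Brownian motion, this gives
\[
\P(\tau^+-\tau^->s)\le\P\Big(\sup_{t\le s}\{\beta(t)-\Lambda^2t\}\le4\Delta\Big)\le4\Delta(s^{-1/2}+2\Lambda^2),
\]
because the density of the supremum is at most $s^{-1/2}+2\Lambda^2$. Hence $\E(\tau^+-\tau^-)^{1/2}=O^*(n^{-1/2})$. The Burkholder--Davis--Gundy inequality now bounds $\E\omega$. Outside $\mathcal E$, the event $\{\tau^-<t_*=\tau^+\}$ implies $\omega\ge x/4$, so Markov's inequality completes the proof of \eqref{eq:omega}.

Let $g$ be a function on $[0,t_*]$ whose supremum norm and Lipschitz constant are $O^*(1)$. Let $\psi$ be a function on the sphere for which they are $O^*(1/\delta)$. By rotation invariance, the exit direction of $\mathbf B$ is uniform and independent of the exit time. So Lemma~\ref{lem:good}(iii) and \eqref{eq:omega} yield
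\begin{equation}\label{eq:exit}
\E[g(\nu/n)\psi(\theta_\nu);\,\nu<m_*]=\E[g(\tau_x);\,\tau_x<t_*]\int\psi\,\rmd\theta+O^*(r_n).
\end{equation}

\subsection{Reduction to the mean overshoot}

For $t<1$ and $\|z\|\le x$, let $u(t,z)$ be the probability that the bridge, started from $z$ at time $t$, reaches the sphere of radius $x$. Then $1-u$ is the ratio of the Dirichlet heat kernel of the ball to the free heat kernel, both taken at $(1-t,z,0)$. So $u$ is radial, is smooth up to the sphere, equals $1$ there, and solves
\[
\mathcal Lu:=\partial_tu+\tfrac12\operatorname{tr}\nabla^2u-\frac{\langle z,\nabla u\rangle}{1-t}=0 .
\]
Around any point with $t\le t_*$, take $\Lambda^{-2}$ as the unit of length and $\Lambda^{-4}$ as the unit of time. In these units the coefficients and the boundary have uniformly bounded derivatives of each order, and $0\le u\le1$. The local interior and boundary Schauder estimates (Lady\v zenskaja et al., 1968, Chapter~IV, Theorem~10.1) bound the derivatives of a solution with zero boundary values, here $1-u$, by a constant times its supremum. Hence all derivatives of $u$ of order at most eight are $O^*(1)$ for $t\le t_*$.

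Extend $u$ to $x<\|z\|\le2x$ by its Taylor polynomial of degree four in the radial variable. The extension is $C^4$ with derivatives $O^*(1)$. If $g(t)$ denotes the radial derivative of $u$ on the sphere, then for $\|z\|\ge x$,
\begin{equation}\label{eq:ext}
u(t,z)=1+g(t)(\|z\|-x)+O^*\big((\|z\|-x)^2\big),\qquad\mathcal Lu(t,z)=O^*\big((\|z\|-x)^2\big).
\end{equation}
Also, $u(t_*,z)$ is negligible, uniformly for $\|z\|\le x/2$.

Write $u_m=u(m/n,\mathbf S_m/\sqrt n)$. Taylor's formula, \eqref{eq:mom} and $\mathcal Lu=0$ give, for $m<\nu$ and outside $\mathcal E$,
\[
\E[u_{m+1}-u_m\mid\F_m]=n^{-3/2}\,\Psi(m/n,\mathbf S_m/\sqrt n,G_m)+O^*(n^{-2}),
\]
where
\[
\Psi(t,z,G)=\tfrac16\,\E\,\nabla^3u(t,z)[\mathbf Y_1,\mathbf Y_1,\mathbf Y_1]-\frac{\operatorname{tr}\{\nabla^2u(t,z)G\}}{2(1-t)} .
\]
The mixed term $n^{-3/2}\langle\partial_t\nabla u,\mathbf y_{m+1}\rangle$ is part of the remainder, since $\mathbf y_{m+1}$ has conditional mean $O(\Delta)$. Summing over $m<\nu$, and using Lemma~\ref{lem:good}(iii) and \eqref{eq:omega}, we get
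\[
\E u_\nu-u(0,0)=n^{-1/2}\,\E\int_0^{\tau_x}\Psi(t,\mathbf B(t),G(t))\,\rmd t+O^*(n^{-1}).
\]
The expectation on the right is zero. Indeed, the map $(\mathbf B,G)\mapsto(-\mathbf B,-G)$ preserves the law and the time $\tau_x$, and it changes the sign of $\Psi$ because $u$ is even in $z$. With $\chi=\|\mathbf S_\nu\|-R$, which lies in $(0,M]$ when $\nu<m_*$, \eqref{eq:ext} now gives
\[
u(0,0)=\P(\sqrt{W_n}>x)+n^{-1/2}\,\E[g(\nu/n)\chi;\,\nu<m_*]+O^*(n^{-1}).
\]
On the other hand, apply It\^o's formula to $u(t,\mathbf B(t))$ up to $\tau_{x+\rho/\sqrt n}$, which lies in $[\tau^-,\tau^+]$. By \eqref{eq:ext} and \eqref{eq:omega},
\[
u(0,0)=Q_K(x+\rho/\sqrt n)+n^{-1/2}\rho\,\E[g(\tau_x);\,\tau_x<t_*]+O^*(n^{-1}).
\]
It therefore remains to prove that
\begin{equation}\label{eq:goal}
\E[g(\nu/n)\chi;\,\nu<m_*]=\rho\,\E[g(\tau_x);\,\tau_x<t_*]+O^*(r_n).
\end{equation}

\subsection{Averaging over directions}

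Put $d_0=\Lambda/\delta$.

\begin{lemma}\label{lem:dir}
There are functions $\tilde\rho$ and $\eta\ge0$ on the sphere, of size $O^*(1)$ and with Lipschitz constants $O^*(1/\delta)$, such that $\int\eta\,\rmd\theta=O^*(r_n)$, $\int\tilde\rho\,\rmd\theta=\rho+O^*(r_n)$, and
\begin{equation}\label{eq:lin}
|v_\theta(d)-d-\tilde\rho(\theta)|\le\eta(\theta)\qquad\text{for all $\theta$ and all }d\ge d_0/2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q=|1-\varphi|^{1/2}$. Let $T(\theta)$ be the first $s\in[1/M,n]$ with $q(s\theta)\le\delta$, or $n$ if there is none. By Lemma~\ref{lem:q}(a), $q(s\theta)\ge\delta$ on $[1/M,T(\theta)]$. Define
\[
\eta_0(\theta)=\frac1n+\sup_{1/M\le s\le n}\frac{\{2-q(s\theta)/\delta\}_+}{s}.
\]
This function is bounded and $(1/\delta)$-Lipschitz, and $\eta_0(\theta)\ge1/T(\theta)$.

Under (C), $q$ has no zero other than the origin, since the multiples of a zero are zeros. So $q$ is bounded below on $\{\|\xi\|\ge1/M\}$, and $\eta_0=1/n$ for large $n$. In the other case, note that $q(s\theta)\le2\delta$ implies $q(t\theta)\le3\delta$ for $s\le t\le s+\delta$. Hence
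\[
\eta_0(\theta)\le\frac1n+\frac4\delta\int_{1/M}^{2n}\1\{q(t\theta)\le3\delta\}\frac{\rmd t}{t}.
\]
Polar coordinates and Lemma~\ref{lem:q}(b) give
\[
\int\eta_0\,\rmd\theta\le\frac1n+\frac C\delta\int_{1/M\le\|\xi\|\le2n}\frac{\1\{q(\xi)\le3\delta\}}{\|\xi\|^K}\,\rmd\xi\le\frac1n+C\delta^{K-1}\log n .
\]
Here $\delta^{K-1}=r_n$. In both cases, therefore, $\int\eta_0\,\rmd\theta=O^*(r_n)$.

Lemma~\ref{lem:renewal}, with $T=T(\theta)$, $A=\Lambda$ and $p$ large, gives $|v_\theta(d)-d-\rho_+(\theta)|\le3\Lambda\eta_0(\theta)$ for $d\ge d_0/2$. Define $\tilde\rho(\theta)$ by the formula \eqref{eq:rhoplus} for $\rho_+(\theta)$, with $q(s\theta)$ replaced by $\max\{q(s\theta),\delta\}$ for $1/M\le s\le n$ and by $1$ for $s>n$. By Lemma~\ref{lem:q}(b) in dimension one,
\[
|\tilde\rho(\theta)-\rho_+(\theta)|\le\frac2\pi\int_{T(\theta)}^\infty|\log q(s\theta)|\frac{\rmd s}{s^2}\le\frac{C}{T(\theta)}\le C\eta_0(\theta).
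\]
The third moment and the range $s\le1/M$ contribute $O(1)$ to the Lipschitz constant of $\tilde\rho$, by Lemma~\ref{lem:q}(c). The range $1/M\le s\le n$ contributes at most $C\int_{1/M}^n(s/\delta)s^{-2}\rmd s\le C\delta^{-1}\log n$. Take $\eta=C\Lambda\eta_0$ and use \eqref{eq:avg}.
\end{proof}

\subsection{Visits to the boundary}

Let $D_m=R-\|\mathbf S_m\|$. Starting from $\bar\sigma_0=0$, define the successive visits to the boundary layer by
\[
\sigma_j=\min\{m>\bar\sigma_{j-1}:D_m\le d_0\},\qquad\bar\sigma_j=\min\{m>\sigma_j:D_m\notin[0,2d_0]\}.
\]
We consider only visits with $\sigma_j<\nu$. For these, $d_0-M\le D_{\sigma_j}\le d_0$. Since $2d_0<R/2$, outside $\mathcal E$ they all end by time $m_*$. The events $A_j=\{\sigma_j<\nu,\ D_{\bar\sigma_j}<0\}$ are disjoint. Outside $\mathcal E$ their union is $\{\nu<m_*\}$, and on $A_j$ we have $\nu=\bar\sigma_j$ and $\chi=-D_{\bar\sigma_j}$. We shall use the elementary inequality
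\begin{equation}\label{eq:curv}
0\le\|z+y\|-\|z\|-\langle z/\|z\|,y\rangle\le\|y\|^2/R\qquad\text{for }\|z\|\ge R/2 .
\end{equation}

\emph{Length of a visit.} Suppose that $D_m\in[0,2d_0]$, that $m<m_*$, and that Lemma~\ref{lem:good}(i) holds at time $m$. These three conditions are $\F_m$-measurable. Under them, \eqref{eq:curv} gives
\[
\E[D_{m+1}^2-D_m^2\mid\F_m]=1+O^*(d_0n^{-1/2})\ge1/2 .
\]
By optional stopping, from any time the conditional mean waiting time until one of the conditions fails is at most $2(2d_0+M)^2$. Iterating Markov's inequality, the probability that they hold at some $N=\lceil\Lambda d_0^2\rceil$ consecutive times is at most $ne^{-c\Lambda}$. We add this event to $\mathcal E$. Outside $\mathcal E$, every visit then lasts at most $N$ steps. Put
\[
e_n=N\Delta+\Lambda N/R=O^*(r_n).
\]

\emph{A single visit.} Fix $j$ and work on $\{\sigma_j<\nu\}$. Write $\sigma=\sigma_j$, $\bar\sigma=\bar\sigma_j$, $\theta=\theta_\sigma$ and $\E_\sigma=\E[\,\cdot\mid\F_\sigma]$. The estimates involving $\E_\sigma$ hold up to additive terms $n^C\P(\mathcal E\mid\F_\sigma)$, which we omit. There are at most $n$ visits, so the total expectation of these terms is negligible.

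Let $\ell=\min(\bar\sigma-\sigma,N,m_*-\sigma)$, which equals $\bar\sigma-\sigma$ outside $\mathcal E$. Let $L_i=R-\langle\theta,\mathbf S_{\sigma+i}\rangle$ be the distance to the tangent hyperplane, so that $L_0=D_\sigma$. By \eqref{eq:curv} and Lemma~\ref{lem:good}(ii), outside $\mathcal E$,
\begin{equation}\label{eq:flat}
0\le L_i-D_{\sigma+i}\le\Lambda N/R,\qquad 0\le i\le\ell .
\end{equation}
The increments of $L_i$ have conditional mean $O(\Delta)$. Hence
\begin{equation}\label{eq:first}
\E_\sigma D_{\bar\sigma}=D_\sigma+O(e_n).
\end{equation}
We have $D_{\bar\sigma}\ge-M$ always and $D_{\bar\sigma}>2d_0$ off $A_j$. So \eqref{eq:first} implies
\begin{equation}\label{eq:third}
\E_\sigma\1_{A_j}\ge1/3 .
\end{equation}

For any real $d$, the function $s\mapsto v_\theta(d-s)$ is non-increasing, and its variation on $[-M-1,M+1]$ is at most $C$. When Lemma~\ref{lem:good}(i) holds at a time $m\ge\sigma$, integration over the level sets of this function gives
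\begin{align*}
\E[v_\theta(d-\langle\theta,\mathbf y_{m+1}\rangle-\Delta)\mid\F_m]&\le\E\, v_\theta(d-\zeta)+C\Delta,\\
\E[v_\theta(d-\langle\theta,\mathbf y_{m+1}\rangle+\Delta)\mid\F_m]&\ge\E\, v_\theta(d-\zeta)-C\Delta .
\end{align*}
On the right, $\theta$ and $d$ are held fixed and $\zeta$ has the law of $\langle\theta,\mathbf Y_1\rangle$. Consider
\[
v_i^+=v_\theta\big(L_i+(N-i)\Delta\big),\qquad v_i^-=v_\theta\big(L_i-e_n+i\Delta\big).
\]
For $i<\ell$ we have $L_i\ge D_{\sigma+i}\ge0$. By \eqref{eq:harm}, the conditional mean increment of $v_i^+$ is then at most $C\Delta$, and that of $v_i^-$ is at least $-C\Delta$. By \eqref{eq:flat} and monotonicity, $v_\ell^-\le v_\theta(D_{\bar\sigma})\le v_\ell^+$ outside $\mathcal E$. Optional stopping yields
\[
v_\theta(D_\sigma-e_n)-Ce_n\le\E_\sigma v_\theta(D_{\bar\sigma})\le v_\theta(D_\sigma+e_n)+Ce_n .
\]
Now $v_\theta(D_{\bar\sigma})=0$ on $A_j$. The estimate \eqref{eq:lin} applies to $D_{\bar\sigma}$ off $A_j$, and to $D_\sigma\pm e_n$. Therefore
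\[
\E_\sigma\big[\{D_{\bar\sigma}+\tilde\rho(\theta)\}\1_{A_j^c}\big]=D_\sigma+\tilde\rho(\theta)+O(\eta(\theta)+e_n).
\]
Add $\tilde\rho(\theta)$ to both sides of \eqref{eq:first}, subtract the last identity, and use \eqref{eq:third}. This gives
\begin{equation}\label{eq:visit}
\big|\E_\sigma[\{\chi-\tilde\rho(\theta_\sigma)\}\1_{A_j}]\big|\le C\,\E_\sigma[\{\eta(\theta_\sigma)+e_n\}\1_{A_j}].
\end{equation}

\emph{Summation.} Multiply \eqref{eq:visit} by the $\F_\sigma$-measurable factor $|g(\sigma/n)|=O^*(1)$, take expectations, and sum over $j$. On $A_j\setminus\mathcal E$ we have
\[
(\nu-\sigma_j)/n\le N/n,\qquad\|\theta_\nu-\theta_{\sigma_j}\|\le2\sqrt{\Lambda N}/R=O^*(\delta^{-1}n^{-1/2}).
\]
Replacing $\sigma_j$ by $\nu$ in the arguments of $g$, $\tilde\rho$ and $\eta$ thus costs $O^*(r_n)$. We obtain
\[
\E[g(\nu/n)\{\chi-\tilde\rho(\theta_\nu)\};\,\nu<m_*]=O^*\big(\E[\eta(\theta_\nu);\,\nu<m_*]+r_n\big).
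\]
Apply \eqref{eq:exit} to the pairs $(g,\tilde\rho)$ and $(1,\eta)$, and use Lemma~\ref{lem:dir}. This proves \eqref{eq:goal}, and hence \eqref{eq:main}.

Finally, on $\Omega_0$, adding $n^{-2}$ to the entries of $\hat\Sigma_n$ multiplies $\sqrt{W_n}\le M\sqrt n$ by $1+O(n^{-2})$. Since $Q_K$ is Lipschitz, \eqref{eq:main} also holds for that version of the statistic.\qed

\section{Appendix: Proof of Corollary~\ref{coro}}
\label{app:coro}

Since $\kappa>1/2$, Theorem~\ref{th:main} gives, uniformly in $x$,
\[
\sqrt n\,\{Q_K(x)-\P(\sqrt{W_n}>x)\}=\int_0^\rho p_K(x+s/\sqrt n)\,\rmd s+o(1).
\]
The integral lies between $0$ and $\rho\sup p_K$, and it converges to $\rho\,p_K(x)$ for each $x$. Both assertions follow.\qed

\section{Appendix: Proof of Theorem~\ref{th:plug}}
\label{app:plug}

We keep the notation of Appendix~\ref{app:main} and work outside $\mathcal E$. The empirical law of the $\mathbf y_i$ is then standard, so Lemma~\ref{lem:q} applies to $\hat q=|1-\hat\varphi_n|^{1/2}$. By Lemma~\ref{lem:good}(i) with $m=0$, each projection of this law is at Wasserstein distance $O(\Delta)$ from that of $\mathbf Y_1$. Hence $|\hat q(\xi)^2-q(\xi)^2|\le C\Delta\|\xi\|$. Lemma~\ref{lem:q}(c) and polar coordinates give
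\[
|\hat\rho_n-\rho|\le C\Delta+C\int_{\|\xi\|\ge1/M}\frac{|\log\hat q(\xi)^2-\log q(\xi)^2|}{\|\xi\|^{K+1}}\,\rmd\xi .
\]
Let $c>0$ be a small constant. By Lemma~\ref{lem:q}(b), the region $\|\xi\|>c/\Delta$ contributes $O(\Delta)$.

Under (C), $q$ is bounded below on the remaining region. The numerator is then at most $C\Delta\|\xi\|$, and the contribution is $O(\Delta\log n)$.

If instead $K\ge2$, consider a unit ball centred at a point $\xi_0$ of the remaining region, and put $a=C\Delta(1+\|\xi_0\|)\le1$. On this ball the numerator is at most $\log(1+a/q^2)+\log(1+a/\hat q^2)$. By Lemma~\ref{lem:q}(b), the integral of each term over the ball is at most
\[
C\int_0^\infty\min\Big\{1,\frac{a}{e^t-1}\Big\}\,\rmd t\le Ca\log(2/a).
\]
Summing over a covering of bounded multiplicity gives a contribution $O(\Delta\log^2n)$.

In both cases, $\hat\rho_n-\rho=O^*(n^{-1/2})$ outside $\mathcal E$. With $Q_K(x_\alpha)=\alpha$, the event $\{\hat P_n\le\alpha\}$ equals $\{\sqrt{W_n}\ge x_\alpha-\hat\rho_n/\sqrt n\}$. Outside $\mathcal E$, it therefore lies between the two events $\{\sqrt{W_n}>x_\alpha-\rho/\sqrt n\pm b_n\}$, for a deterministic $b_n=O^*(n^{-1})$. Theorem~\ref{th:main} and the Lipschitz continuity of $Q_K$ complete the proof.\qed

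\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.
\item Chernoff, H. (1965). Sequential tests for the mean of a normal distribution IV (discrete case). \emph{Ann. Math. Statist.} 36, 55--68.
\item Coffman, E.~G., P. Flajolet, L. Flatto and M. Hofri (1998). The maximum of a random walk and its application to rectangle packing. \emph{Probab. Engrg. Inform. Sci.} 12, 373--386.
\item Einmahl, U. (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.} 28, 20--68.
\item Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1--125.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Gobet, E. and S. Menozzi (2010). Stopped diffusion processes: boundary corrections and overshoot. \emph{Stochastic Process. Appl.} 120, 130--162.
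\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item James, B., K.~L. James and D. Siegmund (1992). Asymptotic approximations for likelihood ratio tests and confidence regions for a change-point in the mean of a multivariate normal distribution. \emph{Statist. Sinica} 2, 69--90.
\item Jiang, J. and T. Kennedy (2017). The difference between a discrete and continuous harmonic measure. \emph{J. Theoret. Probab.} 30, 1424--1444.
\item Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.~Mises tests. \emph{Ann. Math. Statist.} 30, 420--447.
\item Lady\v zenskaja, O.~A., V.~A. Solonnikov and N.~N. Ural'ceva (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.
\item Lung-Yut-Fong, A., C. L\'evy-Leduc and O. Capp\'e (2011). Homogeneity and change-point detection tests for multivariate data using rank statistics. arXiv:1107.1971. Published in \emph{J. Soc. Fr. Stat.} 156(4), 133--162 (2015).
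\item Pettitt, A.~N. (1979). A non-parametric approach to the change-point problem. \emph{Appl. Statist.} 28, 126--135.
\item Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11, 701--719.
\item Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.
\item Siegmund, D. and Y.-S. Yuh (1982). Brownian approximations to first passage probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 59, 239--248.
\item Stone, C. (1965). On moment generating functions and renewal theory. \emph{Ann. Math. Statist.} 36, 1298--1301.
\item Vapnik, V.~N. and A.~Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.
\item Wei, L.~J. and J.~M. Lachin (1984). Two-sample asymptotically distribution-free tests for incomplete multivariate observations. \emph{J. Amer. Statist. Assoc.} 79, 653--661.
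\item Zaitsev, A.~Yu. (1998). Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.} 2, 41--108.
\item Zhao, P. and L. Feng (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.
\end{list}

\end{document}
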